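# Simulation-Free Optimization of Stochastic Activity Networks with a Budget Equality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic activity network problem, the means of $d$ independent exponential task durations are chosen under a budget equality constraint to minimize the expected completion time of a project. The problem is normally solved by simulation. We show that, at any fixed relative accuracy, simulation is unnecessary. For every $\epsilon>0$ we give a deterministic polynomial-time algorithm that, on an arbitrary network, returns an exactly feasible design within a factor $1+\epsilon$ of the global optimum. It solves $O(\log d)$ linear programs, each minimizing a model that is uniformly accurate on a trust region. The same model gives a deterministic polynomial-time approximation scheme for the expected completion time, whose exact evaluation is #P-hard.

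## 1 INTRODUCTION

We study the stochastic activity network (SAN) problem

$$
\min_{x>0}\ \Big\{f(x):=\mathbb E\max_{S\text{ chain}}\sum_{j\in S}x_j\xi_j\Big\},\quad\text{subject to}\quad \sum_{j=1}^d\frac{e_j}{x_j}=b, \tag{1}
$$

with optimal value $f^*$. The tasks $1,\dots,d$ carry a strict partial order $\prec$ of precedence. A *chain* is a totally ordered, possibly empty, set of tasks. Thus $f$ is the expected length of the longest path in the network. Two assumptions are in force throughout.

**Assumption 1.** The $\xi_j$ are independent exponential variables of mean one.

**Assumption 2.** The order $\prec$ is part of the input, $d\ge2$, and $e_j$ and $b$ are positive rationals.

Felice, Shashaani and Roberts [1] use (1) to motivate and test SQP-ASTRO-DF, a trust-region method that builds its models from simulation output. We ask whether the randomness is needed. *Can (1) be solved to any fixed relative accuracy, on every network, in deterministic polynomial time?*

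Replacing durations by their means does not achieve this. Take $d$ parallel tasks with $e=(1,\dots,1,2d^2)$ and $b=\sum_je_j$. The mean-value problem selects $x=(1,\dots,1)$, for which $f(x)>\log d$. The design $(1/d,\dots,1/d,2)$ costs less than $b$ and has $f<3$.

We show that the answer is yes. Theorem 5.4 gives deterministic polynomial-time approximation schemes (PTAS) both for evaluating $f$ and for solving (1). There is no restriction on the network or on the spread of the means.

The starting point is the form of the constraint. Write $r_j=1/x_j$ and $\xi_j=\|Z_j\|^2/2$, with independent standard Gaussian vectors $Z_j\in\mathbb R^2$. Then

$$
x_j\xi_j=\max_{t\in\mathbb R^2}\Big\{t^\top Z_j-\tfrac12r_j\|t\|^2\Big\}. \tag{2}
$$

The completion time is therefore the maximum of a Gaussian process whose covariance does not depend on the design. Its mean is linear in $r$, as is the constraint $e^\top r=b$. One Gaussian dimension reduction then serves all designs in a region and produces a linear program.

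This handles polynomially many short chains. A network may have exponentially many chains, with means on many scales. Most of the work lies in cutting every chain into pieces drawn from small families, and in proving that little is lost when the maximum over each family is replaced by its expectation.

## 2 Related Works

Sample-path optimization of activity networks goes back at least to [2]. The method of [1] treats $f$ as a black box and has an asymptotic, almost-sure stationarity guarantee. Our algorithm reads the network, and its guarantee is global, finite-time and deterministic.

Deterministic bounds on the expected completion time have been studied since Fulkerson [3]; see the survey [4]. Exact computation is #P-hard for two-point durations [5]. For exponential durations, the Markov chain method of [6] is exact, but its state space can be exponentially large. For networks of bounded treewidth, Ando [7] computes the completion time distribution in polynomial time for standard exponential durations, and gives a deterministic fully polynomial scheme for uniform durations. We know of no earlier deterministic PTAS on arbitrary networks, even for evaluating $f$ with all means equal.

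The closest method is Meka's PTAS for the expected supremum of an explicitly listed Gaussian process [8]. Lemma 3.3 follows his strategy of dimension reduction followed by quadrature. His running time is polynomial in the size of the index set, which here is at least the number of paths.

We borrow several other ideas. The link between expected maximum weight and the logarithm of the size of a set family appears in Barvinok and Samorodnitsky [9]. The inspection argument in Lemma 3.5 uses the same one-step recurrence as Zhang's constant-factor prophet inequality for exponential values [10, Section 6.1]. Lemma 3.4 is in the spirit of Maurey's inequalities [11]. Bounding selection bias by entropy follows Russo and Zou [12], and discarding a periodic set of scales is the shifting technique of [13].

## 3 Inexact Function Evaluation Without Sampling

Vector inequalities and reciprocals are coordinatewise, and $y(S):=\sum_{j\in S}y_j$. Logarithms are natural unless a base is shown, and $H$ denotes Shannon entropy. The function $f$ is nondecreasing and positively homogeneous, and

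$$
x(S)\le f(x)\le d\max_jx_j\qquad\text{for every chain }S. \tag{3}
$$

We use two published results.

**Theorem 3.1** ([14], as stated in [8, Theorem 3.2]). *Given $v_1,\dots,v_N\in\mathbb R^p$ and $\gamma\in(0,1)$, a deterministic algorithm finds, in time polynomial in $p$, $N$ and $1/\gamma$, a linear map $\mathsf J$ into $\mathbb R^m$ with $m=O(\gamma^{-2}\log N)$ and*
$$\|v_i-v_j\|\le\|\mathsf Jv_i-\mathsf Jv_j\|\le(1+\gamma)\|v_i-v_j\|\quad\text{for all }i,j.$$

**Theorem 3.2** ([15, Theorem 1.2]). *Let $X,Y$ be Gaussian vectors in $\mathbb R^N$ with equal means. If $|\mathbb E(X_i-X_j)^2-\mathbb E(Y_i-Y_j)^2|\le\omega$ for all $i,j$, then*
$$|\mathbb E\max_iX_i-\mathbb E\max_iY_i|\le\sqrt{\omega\log N}.$$

The first lemma replaces sampling for a small family of short sets. Its error bound is uniform in the rates and in arbitrary offsets.

**Lemma 3.3.** *Let $k\ge1$ be an integer, and let $\eta\in(0,1)$ and $\beta>0$ be rational. Let $\mathcal F$ be a nonempty family of at most $\exp(k)$ sets of tasks, each of size at most $k$. One can deterministically construct a function $\Gamma(a,r)$ such that*

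$$
0\le\mathbb E\max_{S\in\mathcal F}\Big\{a_S+\sum_{j\in S}\frac{\xi_j}{r_j}\Big\}-\Gamma(a,r)\le\eta\beta k \tag{4}
$$

*for all $a\in\mathbb R^{\mathcal F}$ and all $r$ with $r_j\ge1/\beta$ on $\bigcup\mathcal F$. The function $\Gamma$ is a convex combination of maxima of affine functions that are nondecreasing in $a$, with rational data. The construction takes time $\exp(k\,\mathrm{poly}(1/\eta))$ times a polynomial in the input length.*

*Proof.* By scaling, assume $\beta=1$. Put $U=\max_{S\in\mathcal F}\xi(S)$. Since $\mathbb E\exp(U/2)\le2^k\exp(k)\le\exp(2k)$, we have $\mathbb P(U>4k+s)\le\exp(-s/2)$. Hence $\mathbb EU^2\le49k^2$.

*Discretization.* For an integer $n\ge1$, let $I$ be the set of pairs $(S,t)$ with $S\in\mathcal F$, $t=(t_1,\dots,t_d)\in(n^{-1}\mathbb Z^2)^d$, $t_j=0$ for $j\notin S$, and $\|t\|^2\le2nk$. For given $S$, the integer vector $nt$ has at most $2k$ free coordinates and $\ell_1$ norm at most $2n^2k$. Therefore

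$$|I|\le\exp(k)\,2^{2k}\binom{2n^2k+2k}{2k}\le\exp(\kappa k),\qquad\kappa:=3+2\log(2n^2+2).$$

With $Z=(Z_1,\dots,Z_d)$, define

$$X_{S,t}=a_S-\tfrac12\sum_jr_j\|t_j\|^2+t^\top Z .$$

By (2), $\max_IX$ is at most the maximum in (4). We bound the difference. Let $S$ attain the maximum in (4).

If $U\le nk$, round each coordinate of $Z_j/r_j$, $j\in S$, toward zero to a multiple of $1/n$. The resulting $t$ satisfies $\|t\|^2\le2\xi(S)\le2nk$. A coordinate $z$ of $Z_j$ has rounding error at most $\min(1/n,|z|/r_j)$, and the loss is $r_j/2$ times the square of this error. That is at most $|z|/(2n)\le(1+z^2)/(4n)$, so the total loss is at most $(k+U)/(2n)$.

If $U>nk$, the choice $t=0$ loses at most $U\le U^2/(nk)$. The expected loss over both cases is at most $53k/n$.

*Dimension reduction.* Apply Theorem 3.1 to the vectors $t$ occurring in $I$. Replace $t^\top Z$ by $(\mathsf Jt)^\top Z'$, where $Z'$ is standard Gaussian in dimension $m=O(\kappa k/\gamma^2)$. The means are unchanged. Since $\|t-t'\|^2\le8nk$, mean squared increments change by at most $24\gamma nk$. By Theorem 3.2, the expected maximum changes by at most $k\sqrt{24\gamma n\kappa}$. The map $\mathsf J$ depends on neither $a$ nor $r$.

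*Quadrature.* Replace the coordinates of $Z'$ by independent variables that take $\mathrm{poly}(1/\zeta)$ rational values with rational probabilities, each coupled to the original within $\zeta$ in $L^2$. Since $t=0$ occurs in $I$, we have $\|\mathsf Jt\|\le2\sqrt{2nk}$. The expected maximum thus changes by at most $2\zeta\sqrt{2nkm}=O(k\zeta\sqrt{n\kappa}/\gamma)$. It is now a convex combination of $\mathrm{poly}(1/\zeta)^m$ maxima of affine functions.

Choose $n$, $1/\gamma$ and $1/\zeta$, in this order and polynomial in $1/\eta$, so that each of the three errors is at most $\eta k/8$. Round the constant terms to rationals within $\eta k/8$, and subtract $\eta k/2$. ∎

The next lemma says that, after a slight shrinkage of the durations, such a maximum is unlikely to exceed its original expectation by much.

**Lemma 3.4.** *Let $g(D)=\max_{S\in\mathcal F}\{a_S+D(S)\}$ for any nonempty family $\mathcal F$. Let $D_j=x_j\xi_j$, with $x_j\le\beta$ on $\bigcup\mathcal F$. For $\delta\in(0,1)$ and $\lambda=\delta/\beta$,*
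$$\mathbb E\exp\big(\lambda[g((1-\delta)D)-\mathbb Eg(D)]\big)\le1 .$$

*Proof.* As a function of one coordinate $z\ge0$, $g$ equals a constant plus $(z-a)^+$ for some $a\in[0,\infty]$. For $j\in\bigcup\mathcal F$, put $y=(1-\delta)x_j$. Since $\lambda y\le\delta$,

$$
\begin{aligned}
\mathbb E\exp\big(\lambda(y\xi_j-a)^+\big)&=1+\frac{\lambda y}{1-\lambda y}\exp(-a/y)\\
&\le1+\lambda x_j\exp(-a/x_j)\le\exp\big(\lambda\,\mathbb E(D_j-a)^+\big).
\end{aligned}\tag{5}
$$

Let $D'$ be an independent copy of $D$, and set

$$g_j=\mathbb E\big[g((1-\delta)D_1,\dots,(1-\delta)D_j,D'_{j+1},\dots,D'_d)\mid D\big].$$

Then $g_j-g_{j-1}$ is an average, over $D'_{j+1},\dots,D'_d$, of terms $((1-\delta)D_j-a)^+-\mathbb E(D_j'-a)^+$ in which $a$ does not depend on $D_j$. Jensen's inequality and (5) give
$$\mathbb E[\exp(\lambda(g_j-g_{j-1}))\mid D_1,\dots,D_{j-1}]\le1 .$$
Iterating over $j$ proves the claim. ∎

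Adjoin dummy elements $0$ and $d+1$, which precede and follow all tasks. For $u\prec v$, let $(u,v)$ also denote the set of tasks strictly between $u$ and $v$. For a function $w$ on pairs and a chain $S$ between $u$ and $v$, let $w[S]_{u,v}$ be the sum of $w$ over consecutive pairs of $S\cup\{u,v\}$. We call these pairs the *gaps* of $S$. Unless specified, $u=0$ and $v=d+1$.

Fix $\bar x>0$, disjoint sets of tasks $G_1,\dots,G_L$ called *bands*, and numbers $\alpha_1\ge\dots\ge\alpha_L>\alpha_{L+1}=0$ with $\bar x_j\ge\alpha_l$ on $G_l$. Define $w_{L+1}=0$ and

$$
w_l(u,v)=\alpha_l\log\sum_{\text{chains }S\subseteq G_l\cap(u,v)}\exp\big(w_{l+1}[S]_{u,v}/\alpha_l\big). \tag{6}
$$

For a chain $P$ in the union of the bands, write $P_l=P\cap G_l$ and $A_l=P_1\cup\dots\cup P_{l-1}$.

**Lemma 3.5.** *Every random chain $P$ in the union of the bands satisfies*
$$\sum_{l=2}^{L+1}(\alpha_{l-1}-\alpha_l)H(A_l)\le w_1(0,d+1)\le f(\bar x).$$

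*Proof.* Let $A\subseteq G_1\cup\dots\cup G_{l-1}$ be a chain. A set $S\subseteq G_l$ extends $A$ to a chain exactly when it is a union of one chain from each gap of $A$. Hence

$$
w_l[A]=\alpha_l\log\sum_{S\subseteq G_l:\ A\cup S\text{ chain}}\exp\big(w_{l+1}[A\cup S]/\alpha_l\big). \tag{7}
$$

Gibbs' inequality gives $\alpha_lH(P_l\mid A_l)\le\mathbb Ew_l[A_l]-\mathbb Ew_{l+1}[A_{l+1}]$. Summing over $l$, with $H(P_l\mid A_l)=H(A_{l+1})-H(A_l)$, proves the first inequality.

For the second, list the tasks of $G_1,\dots,G_L$ band by band as $j_1,\dots,j_n$. Let $V_n$ be $0$ on chains and $-\infty$ on other sets. For $A\subseteq\{j_1,\dots,j_{i-1}\}$ and $j_i\in G_l$, put

$$V_{i-1}(A)=\alpha_l\log\big(\exp(V_i(A)/\alpha_l)+\exp(V_i(A\cup\{j_i\})/\alpha_l)\big).$$

Unrolling this over one band gives (7), so $V_0(\emptyset)=w_1(0,d+1)$. By backward induction, $V_i$ is nonincreasing under inclusion and finite exactly on chains. For a chain $A$, we thus have $a:=V_i(A)-V_i(A\cup\{j_i\})\in[0,\infty]$. Using $\log(1+z)\le z$,

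$$\mathbb E\max\{V_i(A),\ V_i(A\cup\{j_i\})+\alpha_l\xi_{j_i}\}=V_i(A)+\alpha_l\exp(-a/\alpha_l)\ge V_{i-1}(A).$$

Inspect the tasks in order, and add $j_i$ to the current set when the second entry of this maximum is larger. The result is a chain $P'$ with $\mathbb E\sum_l\alpha_l\xi(P'\cap G_l)\ge V_0(\emptyset)$. The left side is at most $f(\bar x)$. ∎

## 4 Trust-Region Linear Programming Algorithm

> **Algorithm 1**
>
> **Inputs:** the order $\prec$, costs $e$, budget $b$, and a rational $\epsilon\in(0,1]$.
>
> **Parameters:** $q=\lceil5/\epsilon\rceil$, $Q=24q^2$, $N=1+\lceil\log_2d\rceil$.
>
> 1. Set every coordinate of $x^0$ to $\sum_je_j/b$.
> 2. For $i=0,\dots,N-1$:
>    - Let $\bar x_j$ be the smallest integer power of two that is at least $qx^i_j$.
>    - Build the model $M$ in (12) from $\bar x$ and $Q$.
>    - Find $r$ minimizing $M(r)$ subject to $e^\top r=b$ and $r\ge1/\bar x$.
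>    - Set $x^{i+1}=1/r$.
> 3. Return $x^N$.

The trust region is the box $\{0<x\le\bar x\}$. We now construct $M$ for any rational $\bar x>0$ and any integer $Q\ge2$. Set

$$
\begin{gathered}
\delta=1/Q,\qquad\Theta=Q^2+1,\qquad R=\Theta^{Q-1},\qquad\theta=\delta^2/R,\\
k_0=2Q^4R,\qquad K=k_0(1+\lceil\log_2d\rceil),\qquad\eta=\delta/(4R+2k_0).
\end{gathered}
$$

Only $K$ depends on $d$. Since $\theta k_0=2Q^2$, we have $\exp(-\theta k_0)\le\delta^2/2$, and therefore

$$
-\log(1-\exp(-\theta k_0))\le\delta^2,\qquad d\exp(-\theta K)\le\delta^2. \tag{8}
$$

**Bands.** Give task $j$ the class $\lfloor\log_\Theta\bar x_j\rfloor$. For a *shift* $s\in\{0,\dots,Q-1\}$, discard the tasks whose class is congruent to $s$ modulo $Q$. Each run of $Q-1$ consecutive remaining classes forms a band. List the nonempty bands as $G_1,\dots,G_L$ in decreasing order of class. Let $\alpha_l$ and $\beta_l$ be the least and greatest $\bar x_j$ on $G_l$. Then

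$$
\beta_l\le R\alpha_l,\qquad\Theta\beta_l\le\alpha_{l-1}\quad(l\ge2\text{ in the second inequality}). \tag{9}
$$

The following construction is made separately for each shift.

**Code lengths.** For $j\in G_l\cap(u,v)$, use (6) to define

$$\ell_l(u,j,v)=\big(w_l(u,v)-w_{l+1}(u,j)-w_l(j,v)\big)/\alpha_l .$$

Fix an integer $c_l(u,j,v)\in[\ell_l(u,j,v)+1,\ \ell_l(u,j,v)+3]$. The *code length* of a chain $S=\{j_1\prec\dots\prec j_n\}\subseteq G_l\cap(u,v)$ is

$$c_l(S;u,v)=\sum_{i=1}^nc_l(j_{i-1},j_i,v),\qquad j_0=u .$$

For a chain $P$ in the union of the bands, let $C_l(P)$ be the sum of $c_l(P_l\cap(u,v);u,v)$ over the gaps $(u,v)$ of $A_l$.

**Lemma 4.1.**

1. *For each integer $k\ge1$, at most $\exp(k)$ chains in $G_l\cap(u,v)$ have code length less than $k$. Each of them has fewer than $k$ tasks.*
2. *Every chain $P$ in the union of the bands satisfies $\sum_l\alpha_lC_l(P)\le4f(\bar x)$.*

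*Proof.* The number $\exp(-\ell_l(u,j,v))$ is the fraction of the sum in (6) contributed by chains whose first task is $j$. Hence $c_l(u,j,v)\ge1$ and $\sum_j\exp(-c_l(u,j,v))\le\exp(-1)$. It follows that

$$\sum_S\exp(-c_l(S;u,v))\le\sum_{n\ge0}\exp(-n)<\exp(1).$$

A chain of code length at most $k-1$ contributes at least $\exp(1-k)$ to this sum. This proves part 1.

The empty chain in (6) shows that $w_l\ge w_{l+1}$. Telescoping therefore gives

$$\alpha_l\sum_{i=1}^n\ell_l(j_{i-1},j_i,v)=w_l(u,v)-\sum_{i=1}^nw_{l+1}(j_{i-1},j_i)-w_l(j_n,v)\le w_l(u,v)-w_{l+1}[S]_{u,v}.$$

Thus $\alpha_lC_l(P)\le w_l[A_l]-w_{l+1}[A_{l+1}]+3\bar x(P_l)$. Sum over $l$, and apply Lemma 3.5 and (3). ∎

**The model.** For $u\prec v$, $z\in(G_l\cap(u,v))\cup\{v\}$ and $k\in\mathcal K:=\{k_0,2k_0,\dots,K\}$, define

$$
\mathcal F_{l,k}(u,z,v)=\big\{(S\cup\{z\})\setminus\{v\}:\ S\subseteq G_l\cap(u,z)\text{ a chain},\ c_l(S;u,v)<k\big\}. \tag{10}
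$$

The choice $S=\emptyset$ is always allowed. By Lemma 4.1, this family meets the hypotheses of Lemma 3.3.

We define functions $W_l(u,v)$ of $r\ge1/\bar x$, starting from $W_{L+1}=0$. Let $\Gamma_{l,k}(u,z,v)$ be the function from Lemma 3.3 for the family (10) and $\beta=\beta_l$, evaluated at the offsets $a_S=W_{l+1}[S]_{u,z}$. Set

$$
W_l(u,v)=\max\Big\{\max_{k\in\mathcal K}\Gamma_{l,k}(u,v,v),\ \max_{z\in G_l\cap(u,v)}\big[\Gamma_{l,K}(u,z,v)+W_l(z,v)\big]\Big\}. \tag{11}
$$

Finally,

$$
M(r)=\max_{\text{shifts }s}W_1(0,d+1). \tag{12}
$$

**Lemma 4.2.** *A linear programming representation of the epigraph of $M$ can be constructed deterministically in time $d^{\,C}$ times a polynomial in the input length, where $C=Q^{O(Q)}$.*

*Proof.* Splitting (6) by the first task gives

$$\exp\frac{w_l(u,v)}{\alpha_l}=\exp\frac{w_{l+1}(u,v)}{\alpha_l}+\sum_{j\in G_l\cap(u,v)}\exp\frac{w_{l+1}(u,j)+w_l(j,v)}{\alpha_l}.$$

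This recursion has $O(d^3)$ entries and depth $O(d)$. Apart from rounding, the absolute error in $w$ at most doubles at each step. Polynomially many bits therefore determine valid integers $c_l$.

There are at most $QKd(d+2)^3$ families (10). Each can be listed by depth-first search, since prefixes have smaller code length. For each family, the exponential factor in Lemma 3.3 is at most $\exp(K\,\mathrm{poly}(1/\eta))=d^{\,Q^{O(Q)}}$.

The function $M$ is built from affine functions of $r$ by maxima and nonnegative linear combinations. Introducing one variable for each operation gives the representation. ∎

## 5 Convergence Analysis

Fix $0<x\le\bar x$ and a shift $s$. Put $r=1/x$, $D_j=x_j\xi_j$ and $\bar f=f(\bar x)$. Let $f_s(x)$ be the expected length of the longest chain of retained tasks.

A *plan* at level $l$ for $(u,v)$ consists of $n\ge0$ *checkpoints* $z_1\prec\dots\prec z_n$ in $G_l\cap(u,v)$ and a number $k\in\mathcal K$. With $z_0=u$, its *pieces* are the families

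$$\mathcal F_{l,K}(z_0,z_1,v),\ \dots,\ \mathcal F_{l,K}(z_{n-1},z_n,v),\ \mathcal F_{l,k}(z_n,v,v).$$

Its *price* is $nK+k-k_0$. By (11), $W_l(u,v)$ is the maximum, over plans, of the sum of the values $\Gamma$ of the pieces.

We first show that the model never overestimates.

**Lemma 5.1.** $W_1(0,d+1)\le f_s(x)$.

*Proof.* We prove by downward induction on $l$ that $W_l(u,v)$ is at most the expected length of the longest chain in $(u,v)\cap(G_l\cup\dots\cup G_L)$. This is trivial for $l=L+1$.

Fix a plan attaining $W_l(u,v)$. In each piece, choose a set maximizing $a_S+D(S)$. The union of these sets is a chain $S'\subseteq G_l\cap(u,v)$ that depends only on durations in $G_l$. By (4),

$$\mathbb E\big[D(S')+W_{l+1}[S']_{u,v}\big]\ge W_l(u,v).$$

Fill each gap of $S'$ with its longest chain from $G_{l+1}\cup\dots\cup G_L$. Those durations are independent of $S'$. By induction, their conditional expected contribution is at least $W_{l+1}[S']_{u,v}$. ∎

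The reverse inequality is the central estimate. The longest chain selects its plan after seeing all the durations, and we must bound what it gains by doing so.

**Lemma 5.2.** $(1-\delta)f_s(x)\le W_1(0,d+1)+10\delta\bar f$.

*Proof.* We may assume $L\ge1$. Let $P$ be a longest chain of retained tasks, and write $C_l=C_l(P)$.

*Step 1: fixed plans.* Let $A\subseteq G_1\cup\dots\cup G_{l-1}$ be a fixed chain. A plan $\pi$ for $A$ is a choice of one level-$l$ plan for each gap of $A$. Its price $|\pi|$ is the sum of their prices. Define

$$g_{A,\pi}(D)=\sum_{\text{pieces }\mathcal F}\ \max_{S\in\mathcal F}\{a_S+D(S)\},$$

and put $\bar g_{A,\pi}=\mathbb Eg_{A,\pi}(D)$ and $Y_{A,\pi}=g_{A,\pi}((1-\delta)D)-\bar g_{A,\pi}$.

Different pieces involve disjoint subsets of $G_l$. Thus $g_{A,\pi}$ has the form required by Lemma 3.4, and

$$
\mathbb E\exp(\delta Y_{A,\pi}/\beta_l)\le1. \tag{13}
$$

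The indices $k$ of the pieces sum to $|\pi|+k_0(|A|+1)$. By (4),

$$
\bar g_{A,\pi}\le W_l[A]+\eta\beta_l\big(|\pi|+k_0(|A|+1)\big). \tag{14}
$$

A plan for $A$ is determined by its set of checkpoints and one element of $\mathcal K$ per gap. By (8),

$$
\sum_\pi\exp(-\theta|\pi|)\le\frac{(1+\exp(-\theta K))^d}{(1-\exp(-\theta k_0))^{|A|+1}}\le\exp\big(2\delta^2(|A|+1)\big). \tag{15}
$$

*Step 2: the plan of the longest chain.* In each gap $(u,v)$ of $A_l$, traverse $P_l\cap(u,v)$ in order and accumulate code length. When the total reaches or exceeds $K$, make the current task a checkpoint and reset the total to zero. If the total at the end of the gap is $c<K$, choose $k=k_0(1+\lfloor c/k_0\rfloor)$. Then $k\in\mathcal K$ and $k-k_0\le c<k$.

This defines a random plan $\pi_l$ for $A_l$ with $|\pi_l|\le C_l$. The chain $P_l$ is a union of one member of each piece, and the offsets of these members sum to $W_{l+1}[A_{l+1}]$. With $Y_l=Y_{A_l,\pi_l}$, inequality (14) gives

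$$
(1-\delta)D(P_l)+W_{l+1}[A_{l+1}]\le W_l[A_l]+Y_l+\eta\beta_l\big(C_l+k_0(|A_l|+1)\big). \tag{16}
$$

*Step 3: selection bias.* Let $p(A)=\mathbb P(A_l=A)$. By (13) and (15),

$$\mathbb E\sum_{A,\pi}p(A)\exp\big(\delta Y_{A,\pi}/\beta_l-\theta|\pi|-2\delta^2(|A|+1)\big)\le1 .$$

Keep only the term $(A_l,\pi_l)$ and apply Jensen's inequality. Since $-\mathbb E\log p(A_l)=H(A_l)$,

$$
\mathbb EY_l\le\frac{\beta_l}{\delta}\Big(H(A_l)+\theta\,\mathbb EC_l+2\delta^2\,\mathbb E(|A_l|+1)\Big). \tag{17}
$$

*Step 4: summation over bands.* We claim that

$$
\sum_l\beta_lH(A_l)\le\delta^2\bar f,\qquad\sum_l\beta_lC_l\le4R\bar f,\qquad\sum_l\beta_l(|A_l|+1)\le2\bar f. \tag{18}
$$

For the first bound, $H(A_1)=0$, and (9) gives $\alpha_{l-1}-\alpha_l\ge(\Theta-1)\beta_l=\beta_l/\delta^2$ for $l\ge2$. Now apply Lemma 3.5. The second bound follows from Lemma 4.1 and (9).

For the third, (9) gives $\sum_{l>m}\beta_l\le\delta^2\alpha_m$ for every $m$. Hence, by (3),
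$$\sum_l\beta_l|A_l|\le\delta^2\bar x(P)\le\delta^2\bar f\quad\text{and}\quad\sum_l\beta_l\le(1+\delta^2)\bar f .$$
Since $2\delta^2\le1$, this proves (18).

Combining (17) and (18), we obtain $\sum_l\mathbb EY_l\le\delta^{-1}(\delta^2+4R\theta+4\delta^2)\bar f=9\delta\bar f$. The last terms of (16) sum to at most $\eta(4R+2k_0)\bar f=\delta\bar f$. Sum (16) over $l$, so that the terms in $W$ telescope, and take expectations. ∎

The two lemmas give uniform accuracy on the trust region.

**Corollary 5.3.** *For all $0<x\le\bar x$,*
$$f(x)-\frac{12}{Q}f(\bar x)\le M(1/x)\le f(x).$$

*Proof.* The upper bound follows from Lemma 5.1 and $f_s\le f$. Each task is discarded by exactly one shift. Restricting a longest chain to the retained tasks and averaging over $s$ shows that some shift has $f_s(x)\ge(1-\delta)f(x)$. For that shift, Lemma 5.2 gives
$$M(1/x)\ge(1-\delta)^2f(x)-10\delta\bar f\ge f(x)-12\delta\bar f.\qquad∎$$

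**Theorem 5.4.** *Let $\epsilon\in(0,1]$ be rational. On every network, each of the following takes deterministic time $d^{\,C(\epsilon)}$ times a polynomial in the input length, where $C(\epsilon)=2^{\mathrm{poly}(1/\epsilon)}$.*

1. *Given rational $x>0$, one computes a number in $[(1-\epsilon)f(x),\ f(x)]$.*
2. *Algorithm 1 returns a rational $x^N$ with $\sum_je_j/x^N_j=b$ and $f(x^N)\le(1+\epsilon)f^*$.*

*Proof.* For part 1, apply Corollary 5.3 and Lemma 4.2 with $\bar x=x$ and $Q=\lceil12/\epsilon\rceil$.

For part 2, every iterate is feasible by construction. Let $x^*$ be any feasible design. The constraint forces $\max_jx_j^*\ge\sum_je_j/b$, so (3) gives $f(x^0)\le d\,f(x^*)$.

Put $\rho=1/q\le\epsilon/5$. At iteration $i$, the vector $r'=(1-\rho)/x^*+\rho/x^i$ satisfies $e^\top r'=b$ and $r'\ge1/\bar x$. It is therefore feasible for the subproblem. Also $1/r'\le x^*/(1-\rho)$ and $f(\bar x)\le2qf(x^i)$. Applying both sides of Corollary 5.3,

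$$f(x^{i+1})\le M(1/x^{i+1})+\frac{24q}{Q}f(x^i)\le M(r')+\rho f(x^i)\le\frac{f(x^*)}{1-\rho}+\rho f(x^i).$$

Since $\rho\le1/5$ and $\rho^Nd\le\rho$,

$$f(x^N)\le\big((1-\rho)^{-2}+\rho^Nd\big)f(x^*)\le(1+4\rho)f(x^*)\le(1+\epsilon)f(x^*).$$

Finally, every $\bar x_j$ is a power of two between $e_j/b$ and $(2q)^Nx^0_j$, so its encoding length is polynomial. The time bound follows from Lemma 4.2 and the polynomial solvability of linear programs. ∎

## 6 Extensions and Hardness of Exact Evaluation

The model does not depend on the constraint. Theorem 5.4 therefore holds when the rates range over any bounded rational polyhedron in $\mathbb R^d_{\ge0}$ that contains a positive vector. One starts from the feasible $r$ maximizing $\min_jr_j$, which is within a factor $d$ of optimal by (3). The rest of the proof uses only convexity and boundedness of the feasible rates.

This covers several simultaneous budgets and bounds on individual means. It also covers Erlang durations, by replacing each task with a series of phases whose rates are constrained to be equal. In that case $d$ counts phases.

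Approximation cannot be avoided in part 1 of the theorem unless all #P functions are computable in polynomial time. The following short reduction may well be known.

**Proposition 6.1.** *Exact evaluation of $f$ at rational points is #P-hard under Turing reductions.*

*Proof.* Counting the linear extensions of a partial order is #P-complete [16]. Let $E\le d!$ be their number, and let $T$ be the completion time when all means are one. Adding one incomparable task of mean $1/\sigma$ increases the expected completion time by $\sigma^{-1}\mathbb E\exp(-\sigma T)$. Two evaluations thus determine $\mathbb E\exp(-\sigma T)$.

Condition on the order in which tasks finish. By memorylessness,

$$\mathbb E\exp(-\sigma T)=\sum_{\text{linear extensions}}\ \prod_{i=1}^d\frac1{\sigma+n_i},$$

where $n_i\in[1,d]$ is the number of tasks running just before the $i$th completion. Hence $\sigma^d\,\mathbb E\exp(-\sigma T)\in[(1-d^2/\sigma)E,\ E]$. For $\sigma=2d^2d!$, rounding up recovers $E$. ∎

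## 7 Conclusion

The budget-constrained SAN problem can be solved to any fixed relative accuracy, on every network, in deterministic polynomial time. The Gaussian representation (2) gives linear programming models for short pieces of paths, and the entropy and code length bounds allow these pieces to be assembled across all scales.

The exponent $C(\epsilon)$ is very large. The theorem settles whether randomness is needed at fixed accuracy, but Algorithm 1 is not a practical competitor to adaptive sampling, and we report no experiments. We leave open whether the deterministic running time can be polynomial in $1/\epsilon$ as well, and whether a deterministic PTAS exists for arbitrary independent durations.
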